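# The Cost of Explaining Many Objects at Once: A Direct-Sum Threshold for Submodular Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Search-based attribution explains a detection by maximizing a score over $m$ image regions, and PhaseWin reduces this search to nearly linearly many forward passes. A detector, however, scores all of its targets in every pass. We ask whether $N$ targets can therefore be explained with far fewer than $mN$ passes.

For monotone submodular scores, exact evaluations and a budget of $k$ regions per target, the worst-case answer changes at the approximation ratio
$$\rho^*=\frac{4e-5-\sqrt{8e^2-28e+25}}{2e}=0.5600\ldots$$
For every fixed positive ratio below $\rho^*$, $O(mN^{1-1/(3k)})$ expected evaluations suffice, and $\Omega(mN^{1-O(1/k)})$ are necessary. For every fixed ratio strictly between $\rho^*$ and $1-1/e$, the cost is $\Theta(mN)$, so sharing saves at most a constant factor. The lower bounds hold for all adaptive randomized algorithms when $C\le k\le m^{1/8}$ and $N\le m^{ck}$, where $c,C>0$ depend only on the ratio.

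## 1. Introduction

Object-level attribution identifies the image regions that support a detection. Visual Precision Search (VPS) [1] selects them greedily, at quadratic cost. Gu et al. [2, 3] introduced PhaseWin, which uses anchors, pruning and windows to approach greedy quality at nearly linear cost. They measure cost by the model evaluation count (MEC), and they analyze the value of the selected set under monotone submodularity.

For one target there is little left to gain, because every constant ratio requires $\tilde\Omega(m)$ evaluations [4]. Object-level models offer another possible saving. As the formulation in [2] makes explicit, one forward pass returns a whole list of boxes, classes and confidences. A pass spent on one target therefore also evaluates all the others. Random-mask methods such as D-RISE [5] can reuse their masks across targets, whereas an adaptive search chooses different masks for each target. This leads to our question:

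> ***How faithful can submodular attribution be if each of many targets receives only a sublinear share of the forward passes?***

Our contributions, all for monotone submodular scores, are the following.

- **A search that shares evaluations.** One common batch prunes the regions of all targets together. It attains any fixed ratio below $\rho^*$ with $O(m/N^{1/(3k)})$ expected evaluations per target.
- **A direct-sum theorem above $\rho^*$.** For $C\le k\le m^{1/8}$ and $N\le m^{ck}$, any fixed ratio above $\rho^*$ costs $\Omega(m)$ evaluations per target. At near-greedy ratios, linear cost per target thus remains necessary even with $m^{ck}$ targets to share it.
- **The rate below $\rho^*$.** In the same range, every fixed positive ratio costs $\Omega(m/N^{C/k})$ per target. Hence the saving below $\rho^*$ is unbounded exactly when $(\log N)/k$ is unbounded.

## 2. Related Work

**Explaining Several Detections.** VPS and PhaseWin treat one target at a time. Det-LIME [6] explains all detections in an image, and DocXEval [7] measures the speed of multi-target attribution for documents. These studies are empirical. We know of no earlier characterization of the query cost of maximizing many scores through one shared oracle.

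**Query Complexity of Submodular Maximization.** Greedy attains $1-1/e$ [8], which is optimal for polynomially many queries [9]. The ratio $1-1/e-\varepsilon$ needs only $O_\varepsilon(m)$ queries [10, 11, 12]. The near-linear lower bound is due to Peng and Rubinstein [4]. For $N$ targets, these results leave the cost between $\tilde\Omega(m)$ and $O(mN)$. Balkanski and Singer [13] rule out constant ratios for non-adaptive algorithms with polynomially many queries. We borrow their device of making large queries saturate the score.

**Sampling and Hidden Optima.** Filtering against a random sample is standard in distributed maximization [14, 15]. The closest algorithm to ours is that of Mirrokni and Zadimoghaddam [16], who extend part of a core-set greedily and obtain $0.545-O(1/k)$ in a distributed model. We use this form of completion, together with a non-oblivious potential in the style of Filmus and Ward [17] and the sampling argument of [18].

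Our threshold instance uses symmetry-gap smoothing [19] and the idea of concealing an optimum until other elements are present [20]. A related barrier is $2-\sqrt2$, proved by Fu, Zhang and Tao [21] for consistent maximization. Our constant becomes $2-\sqrt2$ if $1/e$ is replaced by $0$ in its definition (1). Lower bounds for adaptive linear measurements are known under Gaussian noise [22]. Our scores require bounded noise, for which we give a separate proof.

## 3. Method

### 3.1 Revisiting Attribution with Many Targets

Let $\mathcal V$ be a set of $m$ regions. Target $i\in\{1,\dots,N\}$ has a monotone submodular score $\mathcal F_i:2^{\mathcal V}\to\mathbb R_+$ with $\mathcal F_i(\emptyset)=0$. Write
$$\mathcal F(X\mid S)=\mathcal F(S\cup X)-\mathcal F(S),\qquad \mathrm{OPT}_i=\max_{|S|\le k}\mathcal F_i(S).$$

An *evaluation* submits any set $S\subseteq\mathcal V$ and receives the exact real numbers $\mathcal F_1(S),\dots,\mathcal F_N(S)$. For the VPS score under a fixed prompt, this takes two forward passes, one on $S$ and one on its complement.

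An algorithm is a measurable, adaptive, possibly randomized query strategy. It has *ratio* $\alpha$ if, on every instance, it returns sets $S_1,\dots,S_N$ of size at most $k$ with
$$\mathbb E\,\mathcal F_i(S_i)\ge\alpha\,\mathrm{OPT}_i\qquad\text{for every }i.$$
This is the criterion of Theorem 3.1 in [2], applied to each target. Let $\mathrm{MEC}_\alpha(m,N,k)$ be the least worst-case expected number of evaluations for ratio $\alpha$. Other computation is not counted.

### 3.2 Shared-Phase Search

Put $\lambda=1/e$, and define $T,\omega>0$ and $\rho^*$ by
$$\omega(1+T)=1-2\lambda,\qquad \omega(T+T^2/2)=1-\tfrac32\lambda,\qquad \rho^*=\lambda+\omega T.\tag{1}$$
Then $(e-2)T^2-T-(2e-3)=0$. Thus $T=2.6650\ldots$, and $\rho^*$ has the closed form in the abstract.

Let $\ell=3k$ and $\gamma(\tau)=\lambda\mathbf 1[\tau\le1]+\omega\mathbf 1[\tau\le T]$. Fix a score $\mathcal F$. For an $\ell$-set $Y$, let $\varphi_j(Y)$ be the average score of its $j$-subsets. For $1\le q\le k$, define the potential
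$$\Phi_q(Y)=\sum_{j=0}^{\ell-1}\frac{c_j}{j+1}\,\varphi_{j+1}(Y),\qquad c_j=q\int_{j/q}^{(j+1)/q}\gamma(\tau)\,d\tau .$$

Given $\varepsilon\in(0,1/4)$, set
$$s=\lfloor \ell N^{1/\ell}/e\rfloor,\qquad d=\lceil\varepsilon k\rceil,\qquad \mathcal G=\big(\{0,d,2d,\dots\}\cap[0,k]\big)\cup\{k\}.$$
If $s<\ell$, we treat the targets separately using Proposition 3.1 below. Otherwise, if $s\ge m$, we evaluate all nonempty sets of size at most $k$. In the remaining case we use Algorithm 1.

**Algorithm 1: Shared-Phase Search**

1. *Shared phase.* Draw a uniformly random $s$-set $P\subseteq\mathcal V$. Evaluate $X\cup\{r\}$ for every $r\in\mathcal V$ and every $X\subseteq P$ with $|X|<\ell$.
2. For each target, with score $\mathcal F$, do the following.
   - *Anchors.* For each positive $q\in\mathcal G$, choose an $\ell$-set $Y_q\subseteq P$ that maximizes $\Phi_q$.
   - *Pruning.* Call $r\notin Y_q$ a *$q$-improver* if $\Phi_q(Y_q-y+r)>\Phi_q(Y_q)$ for some $y\in Y_q$. Let the pool $W$ be the union of all anchors and all improvers.
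   - *Completion.* For each $q\in\mathcal G$, take a uniformly random $q$-subset $X$ of $Y_q$, with $X=\emptyset$ if $q=0$. Extend $X$ by applying Proposition 3.1 to $\mathcal F(\cdot\mid X)$ on $W$, with budget $k-q+d-1$. If the result has more than $k$ regions, keep a uniformly random $k$-subset.
   - Return the best of these candidates.

The shared phase supplies every value needed for the anchors and the pruning. Only the candidates require further evaluations.

### 3.3 Theory Analysis

We start from the known bound for one target.

**Proposition 3.1** ([11, Theorem 3.1]). *For every $\varepsilon>0$, a deterministic algorithm maximizes a nonnegative monotone submodular function on $n$ elements under a cardinality constraint, with ratio $1-1/e-\varepsilon$ and $O(n/\varepsilon)$ evaluations.*

Separate runs therefore cost $O(mN/\varepsilon)$. The next three theorems determine when this can be improved.

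**Theorem 3.1 (Sharing Below the Threshold).** *For all $N\ge1$, $1\le k\le m$ and $\varepsilon\in(0,1/4)$,*
$$\mathrm{MEC}_{\rho^*-2\varepsilon}(m,N,k)=O\big(\varepsilon^{-3}\,mN^{1-1/(3k)}\big).$$

**Theorem 3.2 (Limit of Sharing).** *For every $\alpha\in(0,1]$ there are $c,C>0$ such that, whenever $C\le k\le m^{1/8}$ and $N\le m^{ck}$,*
$$\mathrm{MEC}_\alpha(m,N,k)\ge c\,mN^{1-C/k}.$$

**Theorem 3.3 (Direct Sum Above the Threshold).** *For every $\alpha\in(\rho^*,1]$ there are $c,C>0$ such that, whenever $C\le k\le m^{1/8}$ and $N\le m^{ck}$,*
$$\mathrm{MEC}_\alpha(m,N,k)\ge c\,mN.$$

The proofs are in Appendix A. Table 1 compares these bounds with the earlier ones.

| Fixed ratio | Earlier bounds [4, 11] | Lower bound here | Best upper bound |
|---|---|---|---|
| $0<\alpha<\rho^*$ | $\tilde\Omega(m)$ and $O(mN)$ | $\Omega(mN^{1-C/k})$ | $O(mN^{1-1/(3k)})$ |
| $\rho^*<\alpha<1-1/e$ | $\tilde\Omega(m)$ and $O(mN)$ | $\Omega(mN)$ | $O(mN)$ |

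*Table 1. Total evaluations, for $C\le k\le m^{1/8}$ and $N\le m^{ck}$.*

**Remark 3.1 (Orderings).** Suppose each target must receive an ordering in which every prefix has a fixed ratio $\alpha>0$ for its own length. For large $m$ and $N\le2^{m^{1/8}}$, this costs $\Omega(mN)$. To see this, apply Theorem 3.2 with $k=\lfloor m^{1/8}\rfloor$, so that $N\le4^k$.

**Source of the Threshold.** In both lower bounds, a target reveals useful information only when the evaluated set contains many of that target's *keys*. Large sets saturate every score, and a small set can unlock only a constant number of targets.

In Theorem 3.2 the valuable regions lie among the keys. Keeping the keys of many targets apart then shrinks each search space by a factor $N^{O(1/k)}$. In Theorem 3.3, rare keys guard a separate search space of size $m/2$. An algorithm can decline to search that space, but its ratio is then limited to about $\rho^*$.

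## 4. Conclusion

In the stated parameter range, shared forward passes can reduce the cost per target by an unbounded factor below $\rho^*$, and cannot do so above it. Near-greedy guarantees lie above the threshold.

These are worst-case results about the value of the selected set. They do not bound the insertion AUC, and the targets of a real detector may be related in ways that permit more sharing. We report no experiments, and Algorithm 1 saves evaluations only when $\log N$ is large compared with $k$. The endpoint $\alpha=\rho^*$ and the best constant in the exponent $1-\Theta(1/k)$ are not settled here.

## Appendix A. Full Proof

Expanding the integral and using (1) shows that every affine function $L$ satisfies
$$\int_0^T\gamma(\tau)\,(1-L(\tau))\,d\tau=\rho^*-(1-\lambda)L(1)+\omega L(T).\tag{2}$$
We use this identity on both sides of the threshold.

### A.1 Proof of Theorem 3.1

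**Cost.** If $s<\ell$, then $N^{1/\ell}<e$, and separate runs meet the bound. Otherwise,
$$m\sum_{j<\ell}\binom sj\le m\Big(\frac{es}{\ell-1}\Big)^{\ell-1}\le e\,mN^{1-1/\ell}.$$
This bounds the shared phase. It also bounds the exhaustive search used when $s\ge m$.

Now let $\ell\le s<m$, and fix a target and a positive $q\in\mathcal G$. Generate $P$ and a uniformly random $r\notin P$ by drawing an $(s+1)$-set $P'$ and removing a random element $r$. If $r$ is a $q$-improver, it belongs to every maximizer of $\Phi_q$ among the $\ell$-subsets of $P'$. This has probability at most $\ell/(s+1)$.

No element of $P$ is an improver, so
$$\mathbb E|W|\le|\mathcal G|\Big(\ell+\frac{(m-s)\ell}{s+1}\Big)\le|\mathcal G|\,\frac{\ell m}{s}=O\big(\varepsilon^{-1}mN^{-1/\ell}\big).$$
Each target runs $O(1/\varepsilon)$ completions, each costing $O(|W|/\varepsilon)$. The cost bound follows.

**Ratio.** Fix $P$ and a target with positive optimum. Scale its score so that an optimal set $O$ has value $1$. Put $O_1=O\cap W$ and $O_2=O\setminus W$.

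Let $q$ be the least element of $\mathcal G$ with $q\ge|O_2|$. Then $|O_1|\le k-q+d-1$, so $O_1$ is a feasible extension for this $q$. If $q=0$, the completion has value at least $1-\lambda-\varepsilon\ge\rho^*-\varepsilon$.

Suppose $q\ge1$. Let $X_j$ consist of the first $j$ elements of a random ordering of $Y=Y_q$, and put
$$\varphi_j=\mathbb E\,\mathcal F(X_j),\qquad\psi_j=\mathbb E\,\mathcal F(X_j\cup O_1).$$
Both sequences are nondecreasing. By submodularity and exchangeability of the ordering, both are concave. Hence some nondecreasing affine $L$ satisfies $L(1)=\psi_q$ and $\varphi_j\le\psi_j\le L(j/q)$ for all $j$.

Fix $r\in O_2$ and choose $y\in Y$ uniformly. A random $(j+1)$-subset of $Y-y+r$ contains $r$ with probability $(j+1)/\ell$. Whether or not it does, its part in $Y$ is a uniformly random subset of the corresponding size. Thus
$$\mathbb E_y\,\varphi_{j+1}(Y-y+r)-\varphi_{j+1}=\frac{j+1}{\ell}\big(\mathbb E\,\mathcal F(X_j+r)-\varphi_{j+1}\big).$$
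Since $r$ is not an improver, it follows that
$$\sum_jc_j\,\mathbb E\,\mathcal F(r\mid X_j)\le\sum_jc_j(\varphi_{j+1}-\varphi_j).\tag{3}$$

Monotonicity and submodularity give $1-\psi_j\le\sum_{r\in O_2}\mathbb E\,\mathcal F(r\mid X_j)$. Let $\hat\varphi$ be the piecewise linear function with $\hat\varphi(j/q)=\varphi_j$. Using that $L$ is nondecreasing, and then (3) with $|O_2|\le q$, we get
$$\int_0^T\gamma\,(1-L)\le\frac1q\sum_jc_j(1-\psi_j)\le\sum_jc_j(\varphi_{j+1}-\varphi_j)=\lambda\varphi_q+\omega\hat\varphi(T).$$
Since $\hat\varphi(T)\le L(T)$, identity (2) yields
$$\lambda\varphi_q+(1-\lambda)\psi_q\ge\rho^*.$$

The completion of $X_q$ has value at least $\mathcal F(X_q)+(1-\lambda-\varepsilon)\mathcal F(O_1\mid X_q)$. As $\mathcal F(O_1\mid X_q)\le1$, its expected value is at least $\rho^*-\varepsilon$.

In either case the completed set has at most $(1+\varepsilon)k$ regions. By the same concavity, a random $k$-subset retains at least a $1/(1+\varepsilon)$ fraction of its value in expectation. The ratio is therefore at least $\rho^*-2\varepsilon$. ∎

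### A.2 A Direct-Sum Principle

Fix $\eta\le1/100$ with $1/\eta$ a positive integer, and put
$$h=k/\eta,\qquad\sigma=\eta^2,\qquad M=13/\eta^2 .$$
From now on, $k$ is sufficiently large in terms of $\eta$, $k\le m^{1/8}$, and $N\le m^{\eta k/16}$. In particular, $m$ is large.

**Lemma A.1 (Keys).** *Suppose $R\ge2^{2/\eta^2}$, $aR\le n_0\le kR^2$ and $N\le R^{\eta k/4}$. Among $n_0$ labels there are $a$-sets $K_1,\dots,K_N$ such that every set $S$ of at most $h$ labels has $|S\cap K_i|>\eta k$ for fewer than $M$ indices $i$.*

*Proof.* Choose the $K_i$ independently and uniformly. For fixed $S$ and $i$, the event has probability at most $2^hR^{-\eta k}\le R^{-\eta k/2}$. The number of sets $S$ is at most
$$R^{2h}(1+R^{-2})^{n_0}\le R^{2h}e^k\le R^{3h}.$$
The failure probability is therefore at most $R^{3h}N^MR^{-M\eta k/2}\le R^{3h-13h/4}<1$. ∎

Let $B$ be a set of $n$ regions. A random sequence $O=(o_1,o_2,\dots)$ of distinct regions of $B$, of fixed length at most $k$, is *spread* if each $o_j$, given the others, takes any particular value with probability at most $2/n$. A uniformly random sequence is spread when $n\ge2k$.

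A *planted vector* on $B$ is $w=\xi+\beta\mathbf 1_O$, where $O$ is spread and $\beta\in(0,1]$ is fixed. The noise is $\xi_r=\sigma(\frac12+x_r/\pi)\in[0,\sigma]$. The $x_r$ are independent of each other and of $O$, with density $\frac8{3\pi}\cos^4x$ on $(-\frac\pi2,\frac\pi2)$. We write $w(S)=\sum_{r\in S\cap B}w_r$.

**Lemma A.2 (Planted Regions Stay Hidden).** *Let $\Lambda\ge2$. A deterministic procedure makes at most $U$ adaptive linear measurements of $w$, chosen from a fixed finite family. It outputs a list $\mathcal L$ of sets of size at most $h$, with $2^k|\mathcal L|\le\Lambda^{\eta k/2}$. The probability that some listed set contains more than $\eta k$ regions of $O$ is at most*
$$\frac2\eta\Big(\frac{4\Lambda h}{n}+\frac{160}{\sigma^2}\sqrt{\frac Un}\Big).$$

*Proof.* **Step 1: one planted region.** Consider a procedure that makes at most $U$ such measurements of $y\in\mathbb R^B$ and returns a set $C(y)$ of at most $z$ regions. We claim that, for every $\Delta>0$,
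$$\sum_{r\in B}\Pr\big[r\in C(x+\Delta\mathbf 1_r)\big]\le2z+8\Delta^2\sqrt{Un}.\tag{4}$$

Let $\Pi_y$ be the orthogonal projection onto the span of the measurement vectors used on input $y$. Moving $y$ by a vector in $\ker\Pi_y$ changes no answer. It therefore changes neither $\Pi_y$ nor $C(y)$.

Fix $r$. Put $v=\Delta\mathbf 1_r$ and $E=\{y:r\notin C(y)\}$, and let $f$ be the density of $x$. Split $E$ according to the finitely many values $\Pi$ of $\Pi_y$. Each part is invariant under translation by $(I-\Pi)v$, so
$$\Pr[x\pm v\in E]=\int_Ef(y\mp\Pi_yv)\,dy.\tag{5}$$

For $y\in(-\frac\pi2,\frac\pi2)^B$, put $t=\Pi_yv$ and $a_r(y)=\sum_lt_l^2/\cos^2y_l$. If $a_r(y)<1$, then $|t_l|<\cos y_l\le\frac\pi2-|y_l|$, so $y\pm t$ also lie in this cube. The identity $\cos(y+t)\cos(y-t)=\cos^2y-\sin^2t$ then gives
$$\sqrt{f(y+t)f(y-t)}=f(y)\prod_l\Big(1-\frac{\sin^2t_l}{\cos^2y_l}\Big)^2\ge f(y)\,(1-2a_r(y)).$$
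The inequality between the two ends is trivial when $a_r(y)\ge1$.

By (5), Cauchy–Schwarz and $\Pr[x-v\in E]\le1$,
$$\sqrt{\Pr[x+v\in E]}\ge\Pr[x\in E]-2\,\mathbb E\,a_r(x).$$
Since $1-p\le2(1-\sqrt p)$, we obtain
$$\Pr[r\in C(x+v)]\le2\Pr[r\in C(x)]+4\,\mathbb E\,a_r(x).\tag{6}$$

The diagonal entries of $\Pi_x$ lie in $[0,1]$ and sum to at most $U$. Hence
$$\sum_ra_r(x)=\Delta^2\sum_l\frac{(\Pi_x)_{ll}}{\cos^2x_l}\le\Delta^2\sqrt U\Big(\sum_l\cos^{-4}x_l\Big)^{1/2}.$$
As $\mathbb E\cos^{-4}x_l=8/3$, the expectation is at most $2\Delta^2\sqrt{Un}$. Summing (6) over $r$ proves (4).

**Step 2: from a list to predictions.** We use a weighted-majority potential [24]. For $J\subseteq B$, let $Z(J)=\sum_{S\in\mathcal L}\Lambda^{|S\cap J|}$. With $J_j=\{o_1,\dots,o_{j-1}\}$, define
$$C_j=\{r\in B:Z(J_j+r)>2Z(J_j)\}.$$
Since $\sum_r(Z(J+r)-Z(J))\le\Lambda hZ(J)$, we have $|C_j|\le\Lambda h$.

Condition on all planted regions except $o_j$. Then $C_j$ is computed from measurements of $x+\Delta\mathbf 1_{o_j}$, where $\Delta=\pi\beta/\sigma$. Because $O$ is spread, (4) gives
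$$\Pr[o_j\in C_j]\le4\Lambda h/n+160\sigma^{-2}\sqrt{U/n}.$$

Let $I$ count the indices with $o_j\in C_j$. Each such index multiplies $Z$ by at most $\Lambda$, and each other index by at most $2$. Thus $Z(O)\le|\mathcal L|\,2^k\Lambda^I\le\Lambda^{\eta k/2+I}$. If a listed set contains more than $\eta k$ planted regions, then $Z(O)>\Lambda^{\eta k}$, so $I>\eta k/2$. Markov's inequality finishes the proof. ∎

**Definition A.1 (Locked Family).** Let $\mathcal F_1,\dots,\mathcal F_N$ be independent random scores. Each $\mathcal F_i$ is determined by:

- its own planted vector $w$, with planted set $O$, on a fixed set $B_i$ of $n\ge\sqrt m$ regions;
- optionally, an independent uniformly random set $O'$, of fixed size at most $k$, inside a fixed set of at least $\sqrt m/4$ regions.

A set $S$ is *heavy* for $i$ if $|S|\le h$ and either $|S\cap O|>\eta k$ or $|S\cap O'|>\eta k$. The family is *locked* if there is a fixed relation "$S$ unlocks $i$" with two properties.

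1. Every set unlocks at most $M$ targets.
2. On all sets that are not heavy, $\mathcal F_i$ agrees with a *proxy* $\tilde{\mathcal F}_i$. If $S$ does not unlock $i$, then $\tilde{\mathcal F}_i(S)$ is a fixed number. If it does, then $\tilde{\mathcal F}_i(S)$ is a fixed function of one linear measurement of $w$, determined by $S$.

**Proposition A.1.** *There is $c_0=c_0(\eta)>0$ with the following property. If an algorithm makes at most $c_0nN$ expected evaluations on a locked family, then some target $i$ has $\Pr[S_i\text{ is heavy for }i]\le4\eta$.*

*Proof.* By property 1, some target $i$ is unlocked at most $Mc_0n$ times in expectation. By Markov's inequality, with probability at least $1-2\eta$ the run respects two limits: at most $U=Mc_0n/\eta$ evaluations unlock $i$, and at most $c_0nN/\eta$ evaluations occur in total.

Fix the algorithm's coins and all scores other than $\mathcal F_i$. Simulate the algorithm with $\tilde{\mathcal F}_i$ in place of $\mathcal F_i$, stopping before either limit is exceeded. List the evaluated sets of size at most $h$, and also $S_i$ if the simulation finishes. The simulation makes at most $U$ linear measurements of $w$ and does not depend on $O'$. On impossible measurement values, let it stop.

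For $c_0\le\eta/2$, the list has at most $mN$ members. Take $\Lambda=m^{1/4}$. For large $k$ we have
$$2^kmN\le m^{\eta k/8}=\Lambda^{\eta k/2},\qquad \Lambda h/\sqrt m\le m^{-1/8}/\eta.$$
If $c_0$ is small enough, Lemma A.2 bounds by $\eta$ the probability that a listed set is heavy because of $O$. Conditioning also on $w$ and applying the lemma with $U=0$ gives the same bound for $O'$.

If no listed set is heavy, the real run follows the simulation until the simulation stops. If the real run also respects both limits, then $S_i$ is listed, so it is not heavy. The four exceptional events have total probability at most $4\eta$. ∎

### A.3 Submodularity Rules

We use two standard facts.

**Composition.** Call a nondecreasing function $\Psi$ on a box *diminishing* if $\Psi(a+\Delta)-\Psi(a)$ is nonincreasing in $a$ for every $\Delta\ge0$. For a Lipschitz function, it suffices that each right partial derivative is nonnegative and nonincreasing in every variable.

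A diminishing function of monotone submodular functions is monotone submodular. Indeed, nested sets give arguments $a\le a'$, and a new element gives increments $\Delta\ge\Delta'\ge0$. Therefore
$$\Psi(a'+\Delta')-\Psi(a')\le\Psi(a+\Delta')-\Psi(a)\le\Psi(a+\Delta)-\Psi(a).$$

**Minimum** [23]. If $f$ and $g$ are submodular and $f-g$ is nondecreasing, then $\min\{f,g\}$ is submodular. The only mixed case follows from
$$g(X\cup Y)+f(X\cap Y)\le g(X)+g(Y)+(f-g)(X\cap Y)\le f(X)+g(Y).$$

### A.4 Proof of Theorem 3.2

Choose $\delta<\alpha/18$ with $1/\delta$ a positive integer. Put $\eta=\delta^2$ and
$$R=\big\lceil\max\{2^{2/\eta^2},\,N^{4/(\eta k)}\}\big\rceil\le2m^{1/4}.$$
Form $2kR$ disjoint groups, each of $\lfloor m/(2kR)\rfloor$ regions. Apply Lemma A.1 with the groups as labels, so that target $i$ receives a set $K_i$ of $2k$ groups. Their union $B_i$ has size $n\ge m/(2R)\ge\sqrt m$.

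**The scores.** Independently for each target, choose $k$ distinct groups of $K_i$ uniformly, and one uniform region in each. The resulting sequence $O$ is spread, since each member is uniform over $k+1$ groups given the others. Let $w$ be the planted vector with $\beta=1/2$. Define
$$A_0(S)=\sum_{G\in K_i}\min\{|S\cap G|,1/\delta\},$$
$$A_1(S)=\sum_{G\in K_i}\Big[1-\big(1-w(S\cap G)\big)_+\big(1-\delta|S\cap G|\big)_+\Big],$$
$$\mathcal F_i(S)=\min\Big\{1,\ \frac{\eta|S|+\min\{A_0(S),\,\delta k+A_1(S)\}}k\Big\}.$$

By the composition rule, $A_0$ and $A_1$ are monotone submodular. Add a region to a group $G\in K_i$. If $|S\cap G|<1/\delta$, this raises $A_0$ by $1$ and $A_1$ by at most $1$. Otherwise it changes neither. Hence $A_0-A_1$ is nondecreasing. The two rules show that $\mathcal F_i$ is monotone submodular, and clearly $\mathcal F_i(\emptyset)=0$.

**The family is locked.** Say that $S$ unlocks $i$ if $|S|\le h$ and $S$ meets more than $\eta k$ groups of $K_i$. Lemma A.1 gives property 1. For property 2, the score is its own proxy:

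- If $|S|>h$, its value is $1$.
- If $S$ meets at most $\eta k$ groups of $K_i$, then $A_0(S)\le\delta k$, so the value does not depend on $w$.
- If $|S\cap G|<1/\delta$, then $w(S\cap G)\le\frac12+\sigma/\delta\le1$. Every other group contributes exactly $1$ to $A_1$. Thus $A_1(S)$ is always affine in $w$, with coefficients determined by $S$.

**The gap.** We have $A_0(O)=k$ and $A_1(O)\ge k/2$, so $\mathrm{OPT}_i\ge1/2$. If $|S|\le k$ and $S$ is not heavy, then
$$A_1(S)\le w(S)+\delta|S|\le(\eta+\sigma+\delta)k,$$
so $\mathcal F_i(S)\le5\delta$.

With at most $c_0nN$ expected evaluations, Proposition A.1 gives a target with $\mathbb E\,\mathcal F_i(S_i)\le5\delta+4\eta<\alpha/2$. This contradicts ratio $\alpha$. Therefore
$$\mathrm{MEC}_\alpha\ge c_0nN=\Omega_\alpha\big(mN^{1-4/(\eta k)}\big).\qquad∎$$

### A.5 Proof of Theorem 3.3

Choose $\eta$ so small that $\rho^*+11\eta<\alpha(1-10\eta)$, and put $\delta=5\eta$.

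**The profile.** Let $b=1/(1+T+T^2/2)$. For $t\ge0$, define
$$\chi(t)=\begin{cases}b(1+T-t),&t\le T,\\ b\,e^{T-t},&t\ge T,\end{cases}\qquad\phi(t)=\int_0^t\chi,\qquad D(t)=\frac b2(T-t)_+^2 .$$
These functions are continuously differentiable, and direct substitution gives
$$\phi+\chi+D=1,\qquad\chi+\chi'+D'=0.\tag{7}$$
Set
$$H(\zeta,\tau)=\phi(\tau)+(1-e^{-\zeta})D(\tau),\qquad\theta=\frac{2(e+T-1)}{(T-1)^2}=3.162\ldots$$

**Lemma A.3.** *The maximum of $H$ over $\zeta,\tau\ge0$ with $\zeta+\theta\tau\le1+\theta$ is $\rho^*$.*

*Proof.* Since $H$ is nondecreasing in $\zeta$, we may take $\zeta=1+\theta(1-\tau)$, where $0\le\tau\le1+1/\theta<T$. By (7), on this segment
$$H=1-b(1+T-\tau)-\frac{b\lambda}2\,e^{\theta(\tau-1)}(T-\tau)^2 .$$
The second derivative of $e^{\theta\tau}(T-\tau)^2$ is $e^{\theta\tau}(y^2-4y+2)$, where $y=\theta(T-\tau)\ge\theta(T-1)-1>4$. So $H$ is concave on the segment. By the choice of $\theta$, its derivative vanishes at $\tau=1$. The maximum is thus $H(1,1)$.

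On $[0,T]$ the function $L=1-\chi=\phi+D$ is affine, and $L(T)=\phi(T)$. The left side of (2) equals $\lambda\phi(1)+\omega\phi(T)$. Hence $\rho^*=\lambda\phi(1)+(1-\lambda)L(1)=H(1,1)$. ∎

For $g,v\in[0,1]$ and $z,t,u\ge0$, write
$$\bar z=z+\min\{v,\delta\},\qquad\bar t=t+\min\{u,\delta\},\qquad\bar u=\min\{(u-\delta)_+,1\},$$
and define
$$\Gamma(z,v)=1-\big(1-(v-\delta)_+\big)e^{-\bar z},$$
$$\Psi(g,t,u)=\phi(\bar t)+\bar u\,\chi(\bar t)+D(0)\min\{g,\delta\}+(g-\delta)_+D(t+\delta).$$

**Lemma A.4.** *The functions $\Gamma$ and $\Psi$ are diminishing.*

*Proof.* The right partial derivatives of $\Gamma$ are $(1-(v-\delta)_+)e^{-\bar z}$ and $e^{-\bar z}$. Next, $\partial_g\Psi$ equals $D(0)$ for $g<\delta$ and $D(t+\delta)$ otherwise. Also, $\partial_u\Psi$ equals $\chi(\bar t)$ for $u<1+\delta$ and $0$ otherwise. All four are nonnegative and nonincreasing in every variable.

It remains to consider the continuous function
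$$\partial_t\Psi=\chi(\bar t)+\bar u\,\chi'(\bar t)+(g-\delta)_+D'(t+\delta).$$
We have $\chi',D'\le0$, the function $D'$ is nondecreasing, and $\bar t\le t+\delta$. Therefore $\partial_t\Psi\ge(\chi+\chi'+D')(\bar t)=0$.

The same signs show that $\partial_t\Psi$ is nonincreasing in $g$ and in $u$. For $u$, note that $\bar u=0$ while $\bar t$ varies. Its derivative in $t$, where defined, is $-b+(g-\delta)_+D''(t+\delta)\le0$ when $\bar t<T$. It is $-(1-\bar u)\,b\,e^{T-\bar t}\le0$ when $\bar t>T$. ∎

**The scores.** Let $p=\lceil k/(1+\theta)\rceil$ and $q=k-p$. For large $k$, we have $k/5\le p\le k/4$.

Split $\mathcal V$ into $\lfloor m/2\rfloor$ labels and a set $B$ of $n=\lceil m/2\rceil$ regions. Lemma A.1, with $R=\sqrt m$ and $a=\lfloor\sqrt m/3\rfloor$, gives key sets $K_1,\dots,K_N$ among the labels.

Independently for each target, draw a uniform $p$-set $O'\subseteq K_i$ and a planted vector $w$ on $B$. The planted vector has $q$ uniformly chosen planted regions $O$ and $\beta=1-\sigma$, so $w\in[0,1]^B$. Define
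$$g(S)=\Gamma\Big(\frac{|S\cap(K_i\setminus O')|}p,\frac{|S\cap O'|}p\Big),\qquad u(S)=\frac{w(S)}q,\qquad t(S)=\frac{|S\cap B|-w(S)}q,$$
$$\mathcal F_i(S)=\min\big\{1,\ \Psi(g(S),t(S),u(S))+\eta|S|/k\big\}.$$
The functions $t$ and $u$ are additive with nonnegative weights. By Lemma A.4 and the composition rule, $\mathcal F_i$ is monotone submodular. It vanishes on $\emptyset$.

**The family is locked.** Say that $S$ unlocks $i$ if $|S|\le h$ and $|S\cap K_i|>\eta k$. Lemma A.1 gives property 1.

Sets larger than $h$ have value $1$. Suppose $|S|\le h$ and $S$ is not heavy, and put $\zeta=|S\cap K_i|/p$ and $\tau=|S\cap B|/q$. Then $|S\cap O'|/p\le\delta$ and $u\le(\eta k+\sigma h)/q\le\delta$. Consequently $g=1-e^{-\zeta}$ and
$$\Psi=\phi(\tau)+D(0)\min\{g,\delta\}+(g-\delta)_+D(\tau-u+\delta).\tag{8}$$

Use (8), with $g=1-e^{-\zeta}$, to define the proxy on all sets of size at most $h$. It depends on the hidden data only through $w(S)$. If $S$ does not unlock $i$, then $g\le\zeta\le\delta$, and this dependence disappears. Property 2 follows.

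**The gap.** The set $O\cup O'$ has size $k$, and on it $g\ge1-\delta$ and $u\ge1-\delta$. By monotonicity and (7),
$$\Psi\ge\Psi(1-\delta,0,1-\delta)\ge\phi(\delta)+(1-2\delta)\big(\chi(\delta)+D(\delta)\big)\ge1-2\delta .$$
Thus $\mathrm{OPT}_i\ge1-10\eta$.

Now suppose $|S|\le k$ and $S$ is not heavy. Since $u\le\delta$, $D$ is nonincreasing and $D(0)\le1$, equation (8) gives
$$\mathcal F_i(S)\le H(\zeta,\tau)+\delta+\eta.$$
Moreover $p\zeta+q\tau\le p+q$, and $q/p\to\theta$ as $k\to\infty$. By Lemma A.3 and continuity, $H(\zeta,\tau)\le\rho^*+\eta$ for large $k$. Hence $\mathcal F_i(S)\le\rho^*+7\eta$.

With at most $c_0nN$ expected evaluations, Proposition A.1 gives a target with
$$\mathbb E\,\mathcal F_i(S_i)\le\rho^*+11\eta<\alpha(1-10\eta)\le\alpha\,\mathbb E\,\mathrm{OPT}_i .$$
This contradicts ratio $\alpha$. Therefore $\mathrm{MEC}_\alpha\ge c_0mN/2$. ∎
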